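# Exploding Gradients at Finite Width: Every Depth, Every Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu showed that the ratio of backward to forward variance scaling in a plain network grows exponentially with the number of nonlinear layers. That result assumes that hidden neurons are i.i.d., that they are independent of their derivatives and, for a general activation, that they are Gaussian. We remove these three assumptions for batch-normalized networks with activations such as tanh, sigmoid, arctan, softsign, ELU and SELU. Once the width exceeds a constant, the gradient explodes at all depths simultaneously, for every input distribution with finite nonzero variance. For tanh and SELU we obtain the full rates 1.178 and 1.072 predicted by the Gaussian calculation, up to an error that vanishes with the width uniformly in depth. These two constants are optimal.

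## 1. Introduction

Batch normalization (BatchNorm; Ioffe and Szegedy, 2015) keeps the forward signal of a deep plain network stable. The backward signal still grows exponentially in experiments (Philipp et al., 2017; Yang et al., 2019).

Hu explains this with two numbers: the factors $R_f$ and $R_b$ by which a network scales the forward and backward variance. If the input of an activation $\phi$ is $Z\sim\mathcal N(0,1)$, the activation multiplies $R_b/R_f$ by

$$r(\phi)=\frac{\mathbb E[\phi'(Z)^2]}{\mathrm{Var}[\phi(Z)]}.$$

This exceeds one unless $\phi$ is affine (Chernoff, 1981). Multiplying such factors over $L$ layers gives Hu's Corollary 3.15: $R_b/R_f=\Omega(c^L)$ for some $c>1$.

The argument needs i.i.d. hidden neurons, independent forward and backward signals, and Gaussian inputs to the activation (Hu's Assumptions 3.3, 3.6 and 3.11). A finite network does not satisfy these. Taking the width to infinity at fixed depth does not settle the matter either. A very deep network of fixed width will meet nearly singular weight matrices, and its data may be of low rank or heavy-tailed from the start.

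We show that **for tanh and SELU, the Gaussian case is the one with the slowest explosion**. Informally, dependence and non-Gaussianity can only raise the gain of a wide layer. We therefore never need to know which distribution a hidden layer has.

We make three contributions.

1. For a class of activations containing the examples above, we prove $R_b/R_f\ge(c-\varepsilon)^L$ for all $L$ at once, with $c>1$ (Theorem 3.7). The required width depends on neither the depth nor the data.
2. For tanh and SELU we prove this with $c=r(\phi)$ (Corollary 4.5).
3. We show that no constant above $r(\phi)$ is possible (Proposition 4.4).

## 2. Plain Networks and Their Scaling Ratios

For a random vector $x\in\mathbb R^d$, write $\mathrm{Var}[x]=\frac1d\operatorname{tr}\operatorname{Cov}(x)$. The symbol $\mathbb E_x$ averages over the input with the weights fixed, while $\mathbb E_w$ and $\mathbb E_W$ average over weights. Throughout, $Z$ is a standard Gaussian independent of everything else.

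### 2.1. The network

The input $x^{(0)}\in\mathbb R^d$ has any distribution with $0<\mathrm{Var}[x^{(0)}]<\infty$. The $d\times d$ matrices $W^{(1)},W^{(2)},\dots$ have i.i.d. $\mathcal N(0,1)$ entries. Their scale is irrelevant after normalization. If $w_j$ is row $j$ of $W^{(l)}$, then

$$u_j^{(l)}=\frac{w_j\cdot x^{(l-1)}-\mathbb E_x[w_j\cdot x^{(l-1)}]}{\sqrt{\mathrm{Var}_x[w_j\cdot x^{(l-1)}]}},\qquad x_j^{(l)}=\phi(u^{(l)}_j).$$

The normalizing statistics are constants in back propagation. This is the large-batch regime of Hu's corollary. For an empirical input distribution, it is BatchNorm in inference mode with the statistics of the data set.

Let $J_L$ be the product of the first $L$ layer Jacobians. As in Hu's simulations, the derivative at the network output is isotropic, centered and independent of the input. Nothing is assumed about derivatives at hidden layers. The two scaling ratios are then

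$$R_f=\frac{\mathrm{Var}[x^{(L)}]}{\mathrm{Var}[x^{(0)}]},\qquad R_b=\frac1d\,\mathbb E_x\|J_L\|_F^2 .$$

Both are functions of the realized weights.

### 2.2. The activations

**Definition 2.1.** A continuous $\phi$ is *admissible* if it is $C^1$ with $\phi'>0$ on $\mathbb R\setminus\{0\}$ and the following hold.

1. For some $K\ge1$, $\;e^{-K(1+|t|)}\le\phi'(t)^2\le K$.
2. For some finite positive measure $\nu$ on $[0,\infty)$ that is not concentrated at $0$,
$$F(t):=\frac{\phi'(t)^2+\phi'(-t)^2}{2}=\int e^{-\beta t^2/2}\,\nu(d\beta).$$

If $\phi$ has a kink at the origin, we set $\phi'(0)=\sqrt{F(0+)}$.

For $a>0$, the functions $(1+at^2)^{-1}$ and $e^{-a|t|}$ are Gaussian mixtures of this form. So are their products and mixtures, and so is $\operatorname{sech}t=\prod_{n\ge1}\big(1+\frac{4t^2}{(2n-1)^2\pi^2}\big)^{-1}$. Hence tanh, sigmoid, arctan, softsign, ELU and SELU are admissible.

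From now on $\phi$ is admissible. Define the even functions

$$G(t)=\frac{(\phi(t)-\phi(0))^2+(\phi(-t)-\phi(0))^2}{2},\qquad \Lambda(t)=t\int_0^tF,$$

and the Gaussian averages

$$m(q)=\mathbb EF(\sqrt qZ)=\int\frac{\nu(d\beta)}{\sqrt{1+\beta q}},\qquad V(q)=\mathbb EG(\sqrt qZ),\qquad I(q)=\mathbb E\Lambda(\sqrt qZ)=q\,m(q).$$

The last equality is Gaussian integration by parts. The formula for $m$ shows that $m$ is log-convex, that $I$ is concave, and that $qI'(q)\ge I(q)/2$.

## 3. Theory of Exploding Gradients at Finite Width

**Proof strategy.** We first compare the backward and forward effects of one random neuron, for an arbitrary incoming distribution. We then show that $d$ neurons reproduce this comparison with an error that is uniform over distributions. This uniformity lets us add up any number of layers. Proofs are in the appendices.

### 3.1. Scaling ratios of one neuron

BatchNorm ignores shifts and rescalings of the layer input $x$. So we center $x$ and scale it until $C=\operatorname{Cov}(x)$ has trace one. For a standard Gaussian vector $w$, put

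$$q=|x|^2,\qquad s=\sqrt{w^\top Cw},\qquad u=\frac{w\cdot x}{s}.$$

Then $\mathbb E_xq=1$, $\mathbb E_ws^2=1$, and $\mathbb E_xu^2=1$ for almost every $w$.

**Definition 3.1.** The backward factor at $x$, its geometric mean, and the forward factor are

$$\chi(x)=\mathbb E_w\frac{\phi'(u)^2}{s^2},\qquad \bar\chi=\exp\mathbb E_x\log\chi(x),\qquad v=\mathbb E_w\mathrm{Var}_x[\phi(u)].$$

A number $c\ge1$ is a *valid rate* if $\bar\chi\ge cv$ for every distribution with $\operatorname{rank}C\ge3$, in every dimension.

The symmetry $w\mapsto-w$ gives $\chi=\mathbb E_w[F(u)/s^2]$ and $v\le\mathbb EG(u)\le K$. The rank condition ensures $\mathbb E_ws^{-2}<\infty$, and it will be dropped in Section 3.2.

The difficulty is that the numerator and denominator of $u$ are dependent. The next result shows that this dependence increases the backward quantity and decreases a majorant of the forward one.

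**Proposition 3.2.** *Let $\operatorname{rank}C\ge3$ and fix $x$.*

*(a) $\chi(x)\ge m_*(q):=\mathbb E_w[s^{-2}m(q/s^2)]\ge m(q)$.*

*(b) If $H$ is even and $C^1$, $H(0)=0$, and $tH'(t)$ is nondecreasing on $[0,\infty)$, then $\mathbb E_wH(u)\le\mathbb E_{w,Z}H(\sqrt qZ/s)$.*

This yields a substitute for Chernoff's inequality that does not need $u$ to be Gaussian.

**Proposition 3.3.** *If $\operatorname{rank}C\ge3$, then $\bar\chi\ge m_*(1)\ge\max\{m(1),\ \mathbb E\Lambda(u)\}$.*

**Corollary 3.4.** *Every admissible activation has a valid rate $c>1$.*

### 3.2. From one neuron to the whole network

Fix a valid rate $c$. The mean $\chi$ may be carried by rare small values of $s$, which a finite layer will miss. We therefore truncate it. For $N\ge1$, let

$$\chi_N(x)=\mathbb E_w\big[\phi'(u)^2\min(s^{-2},N)\big].$$

**Proposition 3.5.** *For each $\varepsilon>0$ there is $N$ such that, for all $d\ge2$ and all distributions of any rank,*
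$$\mathbb E_x\log\chi_N\ge\log\max\{m(1),cv\}-\varepsilon .$$

A single perturbation may become aligned with the signal. To avoid assuming otherwise, we follow the volume spanned by $k=\lfloor d^{1/3}\rfloor$ perturbations.

Let $Q$ be a random $d\times k$ matrix with orthonormal columns. It may depend on $x$ in any way, and $\mathbb E_x$ now averages over both. Let $W$ be a standard Gaussian matrix independent of $(x,Q)$. Its rows $w_j$ define $u_j$, $s_j$ and $z_j=Q^\top w_j$. Put

$$D=\frac1k\log\det\Big(\frac1d\sum_{j=1}^d\frac{\phi'(u_j)^2}{s_j^2}z_jz_j^\top\Big),\qquad \hat v=\frac1d\sum_{j=1}^d\mathrm{Var}_x[\phi(u_j)].$$

**Proposition 3.6.** *There are numbers $\delta_d\to0$, depending only on $\phi$ and $c$, such that for every distribution of $(x,Q)$ the shortfall $X=\big(\log(c\hat v)-\mathbb E_xD\big)_+$ satisfies $\mathbb E_WX^2\le\delta_d^2$.*

Summing over layers gives the main result.

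**Theorem 3.7.** *Let $\phi$ be admissible, let $c>1$ be a valid rate, and let $\varepsilon\in(0,1)$. There is $d_0=d_0(\phi,c,\varepsilon)$ such that the following holds for every $d\ge d_0$ and every input distribution with finite nonzero variance. With probability at least $1-\varepsilon$ over the weights,*

$$\frac{R_b}{R_f}\ \ge\ \frac1{R_f}\exp\Big(\mathbb E_x\log\frac{\|J_L\|_F^2}{d}\Big)\ \ge\ (c-\varepsilon)^L\qquad\text{for all }L\ge1 .$$

*With probability one, these inequalities hold for all sufficiently large $L$.*

The middle term is a geometric mean over inputs. The theorem thus controls a smaller quantity than the variance ratio itself.

**Remark 3.8.** No such theorem holds for ReLU. Let the input be uniform on two points. Every neuron then sends one point to $1$ and the other to $0$, according to a fair coin. In each layer, a given point is switched off in all neurons with probability $2^{-d}$. So almost surely $R_b=0$ for large $L$, while $R_f$ stays constant. This is why Definition 2.1 asks for a nonvanishing derivative.

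## 4. The Optimal Rate for SELU and tanh

Corollary 3.4 does not identify the best rate. We now find it for SELU (Klambauer et al., 2017) and tanh, the two activations that Hu tests alongside ReLU.

**SELU.** Fluctuations of $s$ can raise the forward factor above its Gaussian value. The linear branch of SELU raises the backward factor by more.

**Proposition 4.1.** *For SELU, $r(\phi)\approx1.072$ is a valid rate.*

**Tanh.** There is no linear branch here, so we use an isoperimetric comparison. Among all ways of producing a given forward second moment, a constant denominator gives the smallest backward factor.

**Proposition 4.2.** *Let $\phi=\tanh$, $\operatorname{rank}C\ge3$ and $x\ne0$. If $\mathbb E_wG(u)=V(y)$, then $q\chi(x)\ge I(y)$.*

**Proposition 4.3.** *For tanh, $r(\phi)\approx1.178$ is a valid rate.*

**Optimality.** Gaussian inputs give a matching upper bound.

**Proposition 4.4.** *Let $\phi$ be admissible and let $x^{(0)}$ be standard Gaussian. For each fixed $L$, $R_b/R_f\le r(\phi)^L+o(1)$ in probability as $d\to\infty$.*

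Combining these results with Theorem 3.7 gives the sharp statement.

**Corollary 4.5.** *For tanh and SELU, the conclusion of Theorem 3.7 holds with $c=r(\phi)$ and fails for every larger $c$.*

## 5. Related Work and Discussion

**Theories of exploding gradients.** Our starting point is Hu's Corollary 3.15, together with the formula for $r(\phi)$ in Hu's Appendix A. Philipp et al. (2017) and Philipp and Carbonell (2018) had already connected gradient growth to nonlinearity.

Labatie (2019) studies the same normalization as ours at finite width, and his normalized sensitivity is $\sqrt{R_b/R_f}$. He splits its approximate one-layer increment into a BatchNorm term and an activation term. Paik and Choi (2023) bound the gain of a ReLU layer whose inputs are Gaussian and either independent or perfectly correlated.

Yang et al. (2019, Theorem 3.9) prove explosion for general activations and finite batches. They work at infinite width, use gradient independence, and assume that the batch covariance converges to a symmetric fixed point. Theorem 3.7 needs none of these three conditions.

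**Other results at finite width.** Joudaki et al. (2023) control the forward Gram matrix uniformly in depth under an ergodicity assumption. Meterez et al. (2024) obtain bounded gradients with orthogonal weights and linear activations. Soleymani et al. (2026) construct weights and inputs for which a normalized network has an exponential Lipschitz constant. Our bound instead concerns typical weights and arbitrary data.

**Borrowed tools.** Proposition 3.2 rests on Anderson's (1955) theorem. The majorant $\Lambda\ge G$ comes from the proofs of Chernoff's inequality by Cacoullos (1982) and Chen (1982). The proof of Proposition 4.2 follows the level-set method of Gaussian symmetrization (Ehrhard, 1984). Tracking volumes is classical for random matrix products (Newman, 1986).

**Limitations.** Under its assumptions, Hu's corollary also covers unnormalized networks and activations outside our class, such as GELU. We do not treat these, nor differentiation through the statistics of a small batch. We give no useful numerical value for $d_0$. The constants in Corollary 4.5 are optimal for a bound that is uniform in width and depth; we do not compute the limiting exponent at a given width.

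## 6. Conclusion

For admissible activations, exponential gradient growth in a batch-normalized plain network needs no assumption on the hidden signals. A width independent of the depth and the data is enough. For tanh and SELU, the rate from the Gaussian calculation is the exact universal lower bound in the sense of Corollary 4.5.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 1982.

L. H. Y. Chen. An inequality for the multivariate normal distribution. *J. Multivariate Anal.*, 1982.

H. Chernoff. A note on an inequality involving the normal distribution. *Ann. Probab.*, 1981.

A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. ENS*, 1984.

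K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

A. Joudaki, H. Daneshmand, and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076, 2023.

G. Klambauer, T. Unterthiner, A. Mayr, and S. Hochreiter. Self-normalizing neural networks. *NeurIPS*, 2017.

A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019.

A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024.

C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.*, 1986.

I. Paik and J. Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. arXiv:2304.11692, 2023.

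G. Philipp and J. G. Carbonell. The nonlinearity coefficient: Predicting generalization in deep neural networks. arXiv:1806.00179, 2018.

G. Philipp, D. Song, and J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

## A. Proofs for Section 3

Write $x=\sqrt q\,e$ with $|e|=1$, and let $Y=|w\cdot e|$, so that $|u|=\sqrt qY/s$.

We use Anderson's theorem in the following form. If $g$ is a centered Gaussian vector and $A$ is a closed symmetric convex set, then $\mathbb P(g+ze\in A)$ is even in $z$ and nonincreasing for $z\ge0$. Take for $g$ the component $w_\perp$ of $w$ orthogonal to $e$. Since $s$ is a seminorm of $w$,

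$$p_t(z):=\mathbb P(s\le t\mid Y=z)\ \text{ is nonincreasing in }z.\tag{1}$$

**Proof of Proposition 3.2.** (a) By linearity we may take $F(t)=e^{-\beta t^2/2}$. The case $\beta q=0$ of the first inequality is trivial. Otherwise set $\psi(y)=(2-y^2)e^{-y^2/2}$. Differentiation in $s$ verifies

$$s^{-2}F(\sqrt qY/s)=\int_0^\infty t^{-3}\,\psi(\sqrt{\beta q}\,Y/t)\,\mathbf 1\{s\le t\}\,dt.\tag{2}$$

For $\sigma>0$ we have $\mathbb E\psi(\sigma Y)=(2+\sigma^2)(1+\sigma^2)^{-3/2}\in(0,2)$. The function $\psi$ decreases on $[0,\sqrt2]$ and is negative afterwards. So $\psi(\sigma z)-\mathbb E\psi(\sigma Y)$ changes sign once, from $+$ to $-$, at some $z_0$. By (1),

$$\operatorname{Cov}\big(\psi(\sigma Y),\mathbf 1\{s\le t\}\big)=\mathbb E\big[(\psi(\sigma Y)-\mathbb E\psi(\sigma Y))(p_t(Y)-p_t(z_0))\big]\ge0 .$$

Fubini's theorem applies to (2) because $\mathbb Es^{-2}<\infty$. Hence the mean of (2) is at least its value for independent $Y$ and $s$, which is $m_*(q)$.

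For general $\nu$,

$$m_*(q)=\int\mathbb E_w\big[(s^2)^{-1/2}(s^2+\beta q)^{-1/2}\big]\,\nu(d\beta).\tag{3}$$

The integrand is convex in $s^2$, so Jensen's inequality gives $m_*(q)\ge m(q)$.

(b) With $\psi(y)=yH'(y)\ge0$, we have $H(u)=\int_0^\infty t^{-1}\psi(\sqrt qY/t)\mathbf 1\{s\le t\}\,dt$. This $\psi$ is nondecreasing. By (1) and Chebyshev's association inequality, making $Y$ and $s$ independent can only increase the mean. ∎

**Proof of Proposition 3.3.** By (3), $m_*$ is a mixture of log-convex functions, so it is log-convex. Thus $\mathbb E_x\log\chi\ge\mathbb E_x\log m_*(q)\ge\log m_*(1)$. We already know that $m_*(1)\ge m(1)$.

Next we check that $t\Lambda'(t)$ is nondecreasing. The case $\beta=0$ is clear, so by scaling and linearity it suffices to take $F=e^{-t^2/2}$. The series for the Gaussian integral gives $\int_0^tF\ge F(t)(t+t^3/3+t^5/15)$ for $t\ge0$. Therefore

$$(t\Lambda')'=\int_0^tF+t(3-t^2)F\ \ge\ tF\Big(4-\frac{2t^2}3+\frac{t^4}{15}\Big)\ \ge\ 0 .$$

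Proposition 3.2(b) and the concavity of $I$ now give

$$\mathbb E\Lambda(u)\le\mathbb E_w\mathbb E_xI(q/s^2)\le\mathbb E_wI(1/s^2)=m_*(1).\qquad∎$$

**Proof of Corollary 3.4.** For $t>0$,

$$\Lambda(t)-G(t)=\frac14\sum_\pm\int_0^t\!\!\int_0^t\big(\phi'(\pm y)-\phi'(\pm z)\big)^2\,dy\,dz .$$

This is positive because $F$ is strictly decreasing on $(0,\infty)$.

Let $b=\nu(\{0\})$ and $\theta=(m(1)-b)/3>0$. We have $\Lambda(t)\to0$ at zero and $\Lambda(t)/t^2\to b$ at infinity. By compactness of the range in between, there is $A<\infty$ with

$$\Lambda(t)\le\theta+(b+\theta)t^2+A\,(\Lambda-G)(t)\qquad\text{for all }t .$$

Put $\Delta=\mathbb E(\Lambda-G)(u)$. Since $\mathbb Eu^2=1$, we get $v\le\mathbb E\Lambda(u)\le m(1)-\theta+A\Delta$. Proposition 3.3 then gives

$$\bar\chi-v\ge\max\{\Delta,\ \theta-A\Delta\}\ge\frac{\theta}{1+A}.$$

As $v\le K$, the rate $c=1+\theta/(K(1+A))$ is valid. ∎

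**Proof of Proposition 3.5.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$. We distinguish two cases with a threshold $\eta>0$, chosen below.

*Case 1: $\sum_{i\ge3}\lambda_i\le\eta$.* Let $\kappa_N=\mathbb E_w\min(s^{-2},N)$. Apply Jensen's inequality under the probability density $\min(s^{-2},N)/\kappa_N$, which does not depend on $x$. Since $\mathbb E_x|u|\le1$, this gives

$$\mathbb E_x\log\chi_N\ge\log\kappa_N-2K .$$

In an eigenbasis of $C$, we have $s^2\le w_1^2+w_2^2+\sum_{i\ge3}\lambda_iw_i^2$. The last sum is at most $2\eta$ with probability at least $1/2$. So for $N\ge1/(2\eta)$,

$$\kappa_N\ge\tfrac12\,\mathbb E(w_1^2+w_2^2+2\eta)^{-1}.$$

The right side diverges as $\eta\to0$. Fix $\eta$ so that it exceeds $cKe^{2K}$. This settles the case, because $\max\{m(1),cv\}\le cK$.

*Case 2: $\sum_{i\ge3}\lambda_i>\eta$.* Three independent draws from the probability vector $(\lambda_i)$ are distinct with probability at least $\eta^2$. Thus $\sum_{i<j<l}\lambda_i\lambda_j\lambda_l\ge\eta^2/6$, and

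$$\mathbb Ee^{-ts^2}=\prod_i(1+2t\lambda_i)^{-1/2}\le(1+\eta^2t^3)^{-1/2}.$$

Integrating against $t^{1/4}dt$ gives $\mathbb Es^{-5/2}\le C_\eta$. Hence $\chi-\chi_N\le\delta:=KC_\eta N^{-1/4}$.

Jensen's inequality also gives, for every rank,

$$\log\chi_N(x)\ge-\Gamma(x),\qquad\Gamma(x):=1+K+K\,\mathbb E_w|u|,\qquad\mathbb E_x\Gamma^2\le(1+2K)^2.\tag{4}$$

For $\delta<1$, split according to whether $\Gamma\le\frac12\log(1/\delta)$. This yields

$$\mathbb E_x\log\frac{\chi}{\chi_N}\le\mathbb E_x\log(1+\delta e^\Gamma)\le\sqrt\delta+\frac{4(1+2K)^2}{\log(1/\delta)}.$$

The bound is below $\varepsilon$ for large $N$. Finally, $\operatorname{rank}C\ge3$ here, so $\bar\chi\ge\max\{m(1),cv\}$. ∎

**Proof of Proposition 3.6.** Fix $\varepsilon>0$ and take $N$ from Proposition 3.5. Put

$$a_j=\phi'(u_j)^2\min(s_j^{-2},N)\le M:=KN,\qquad A=\frac1d\sum_ja_jz_jz_j^\top,\qquad \Pi=\Big(\log\chi_N-\frac1k\log\det A\Big)_+ .$$

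Since $D\ge\frac1k\log\det A$, Proposition 3.5 and $\log t\le t-1$ give

$$X\le\varepsilon+\frac{c}{m(1)}|\hat v-v|+\mathbb E_x\Pi.\tag{5}$$

The variable $\hat v$ averages $d$ i.i.d. terms in $[0,K]$, so $\mathbb E_W(\hat v-v)^2\le K^2/d$. It remains to control $\mathbb E_x\Pi$. All limits below are uniform in the distribution of $(x,Q)$.

*Step 1: $\Pi\to0$ in probability, jointly over $(x,Q,W)$.* Fix $\gamma\in(0,1)$ and a pair $(x,Q)$ with $\chi_N(x)\ge\gamma$. Let $\bar A=\mathbb E_WA$. For a unit vector $f$ and $t=\gamma/(2M)$,

$$f^\top\bar Af\ge t^2\big(\chi_N-M\,\mathbb P(|Z|<t)\big)\ge\gamma':=\frac{\gamma^3}{8M^2}.$$

If $S$ is symmetric with $\|S\|_F=1$, then $\mathrm{Var}[z_1^\top Sz_1]=2$. So

$$\operatorname{tr}\big(S(\bar A-\chi_N\mathrm{Id})\big)=\mathbb E\big[a_1(z_1^\top Sz_1-\operatorname{tr}S)\big]\le\sqrt2M,$$

which means $\|\bar A-\chi_N\mathrm{Id}\|_F\le\sqrt2M$. Each eigenvalue $\lambda$ of $\bar A$ satisfies $\log(\chi_N/\lambda)\le|\chi_N-\lambda|/\gamma'$. Summing and using Cauchy–Schwarz,

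$$\frac1k\log\det\bar A\ge\log\chi_N-\frac{\sqrt2M}{\gamma'\sqrt k}.$$

Moreover, $A\succeq(1-\|A-\bar A\|_F/\gamma')\bar A$ and $\mathbb E_W\|A-\bar A\|_F^2\le M^2k(k+2)/d\to0$. This proves the claim on $\{\chi_N\ge\gamma\}$. By (4), the complement has probability at most $(1+2K)^2/\log^2\gamma$, which is arbitrarily small.

*Step 2: a moment bound.* Split the first $nk$ neurons into $n=\lfloor d/k\rfloor$ blocks of size $k$. Let $Z_i$ be the $k\times k$ matrix whose rows are the $z_j$ of block $i$. Set $\zeta_i=\frac1k\log\det(Z_i^\top Z_i/k)$. Since $nk\ge d/2$ and $\log\det$ is concave,

$$\frac1k\log\det A\ge-\log2+\frac1{nk}\sum_{j\le nk}\log a_j+\frac1n\sum_{i\le n}\zeta_i .$$

Consequently

$$\Pi\le\log(2M)+\frac1{nk}\sum_{j\le nk}\big(K+K|u_j|+s_j^2\big)+\frac1n\sum_{i\le n}|\zeta_i| .$$

Given $(x,Q)$, each $Z_i$ is standard Gaussian. By Gram–Schmidt, $\zeta_i$ has the law of $\frac1k\sum_{p\le k}\log(\Xi_p/k)$, where $\Xi_p$ is chi-square with $p$ degrees of freedom. The variables $\log(\Xi_p/p)$ have uniformly bounded fourth moments, and $\frac1k\sum_p\log(k/p)\le1$. Hence $\mathbb E\zeta_i^4$ is bounded by an absolute constant.

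We also have $\mathbb E_xu_j^2=1$ and $\mathbb Es_j^8\le\mathbb EZ^8$. Therefore $\mathbb E_W(\mathbb E_x\Pi^2)^2\le C_{K,N}$.

*Step 3.* Two applications of Cauchy–Schwarz give

$$\mathbb E_W\big(\mathbb E_x[\Pi\,\mathbf 1\{\Pi>\varepsilon\}]\big)^2\le\mathbb E_W\big[\mathbb P_x(\Pi>\varepsilon)\,\mathbb E_x\Pi^2\big]\le\sqrt{C_{K,N}\,\mathbb P(\Pi>\varepsilon)}\to0 .$$

By (5), $(\mathbb E_WX^2)^{1/2}\le2\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

**Proof of Theorem 3.7.** The first inequality is Jensen's. Since $\phi$ is strictly increasing, almost surely every layer has positive variance and an invertible Jacobian.

Let $\hat v_l=\mathrm{Var}[x^{(l)}]$ and $B_L=J_L/\sqrt{R_f}$. The BatchNorm denominator of neuron $j$ in layer $l$ is $s_j\sqrt{d\hat v_{l-1}}$. Hence

$$B_l=(d\hat v_l)^{-1/2}\operatorname{diag}\big(\phi'(u_j)/s_j\big)\,W^{(l)}B_{l-1},\qquad B_0=\mathrm{Id}.\tag{6}$$

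Let the columns of $Q_0$ be $k$ distinct coordinate vectors chosen uniformly at random. Let $Q_l$ be the Gram–Schmidt orthonormalization of $B_lQ_0$. Conditionally on the earlier weights, Proposition 3.6 applies to layer $l$ with $Q=Q_{l-1}$. Call the resulting variables $D_l$ and $X_l$.

Volumes multiply, so

$$\frac1k\log\det(Q_0^\top B_L^\top B_LQ_0)=\sum_{l\le L}(D_l-\log\hat v_l).$$

Also $\|B_L\|_F^2/d=\mathbb E_{Q_0}\|B_LQ_0\|_F^2/k$. Jensen's inequality and the AM–GM inequality therefore give

$$\mathbb E_x\log\frac{\|B_L\|_F^2}{d}\ge L\log c-\sum_{l\le L}X_l.\tag{7}$$

Let $\bar X_l\le\delta_d$ be the mean of $X_l$ given the earlier weights. The martingale $M_L=\sum_{l\le L}(X_l-\bar X_l)/l$ satisfies $\mathbb EM_L^2\le2\delta_d^2$. Summation by parts and Doob's $L^2$ inequality give

$$\mathbb E\sup_L\frac1L\sum_{l\le L}X_l\le\delta_d+2\,\mathbb E\sup_L|M_L|\le7\delta_d .$$

Choose $d_0$ so that $\delta_d\le\varepsilon^2/(7c)$ for $d\ge d_0$. By Markov's inequality, the supremum is at most $\varepsilon/c$ with probability at least $1-\varepsilon$. Since $ce^{-\varepsilon/c}\ge c-\varepsilon$, (7) proves the first claim.

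The martingale converges almost surely. Kronecker's lemma then gives $\limsup_L\frac1L\sum_{l\le L}X_l\le\delta_d<\varepsilon/c$, which proves the second claim. ∎

## B. Proofs for Section 4

**Proof of Proposition 4.1.** SELU equals $\lambda t$ for $t>0$ and $\lambda\alpha(e^t-1)$ for $t\le0$. The constants $\lambda\approx1.0507$ and $\alpha\approx1.6733$ are defined by $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$.

Put $b=\lambda^2/2>0.55$ and $a=\lambda^2\alpha^2<3.1$. Then

$$F=b+\tfrac a2e^{-2|t|},\qquad G=bt^2+G_1,\qquad G_1=\tfrac a2(1-e^{-|t|})^2 .$$

Also $r=m(1)=b+ae^2\,\mathbb P(Z>2)<1.08$, so $b>r/2$.

For $t\ge0$ we have $G_1'=ah$ with $h=e^{-t}-e^{-2t}$. Here $0\le h\le\frac14$, $h'\ge-\frac18$, and $h(t)/t$ is decreasing. Two facts follow.

- The function $V_1(q)=\mathbb EG_1(\sqrt qZ)$ is concave, and $V_1'(1)=\frac a2\mathbb E[|Z|h(|Z|)]\le a/8$.
- The function $H=G_1+at^2/32$ satisfies $(tH')'=a(h+th'+t/8)\ge0$.

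Let $\kappa=\mathbb Es^{-2}\ge1$. Apply Proposition 3.2(b) to $H$, and bound $V_1$ by its tangent at $1$. Using $\mathbb Eu^2=1$ and $b+V_1(1)=1$, we get

$$v\le b+\mathbb EV_1(q/s^2)+\frac a{32}(\kappa-1)\le1+\frac{5a}{32}(\kappa-1)\le1+\frac{\kappa-1}2 .$$

In (3), the atom of $\nu$ at zero contributes $b\kappa$ to $m_*(1)$. By Jensen's inequality, the rest contributes at least $r-b$. Hence $\bar\chi\ge r+b(\kappa-1)\ge rv$. ∎

**Proof of Proposition 4.2.** Write $T=\tanh t$, so that $F=(1-T^2)^2$ and $G=T^2$. The map $V$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Let $\Phi=I\circ V^{-1}$, which is increasing. We must show that $q\chi\ge\Phi(\mathbb E_wG(u))$.

*Step 1: $\Phi$ is convex.* The ratio $I'(q)/V'(q)$ is the average of $\Lambda'/G'$ against the weight $tG'(t)e^{-t^2/(2q)}$ on $(0,\infty)$. These weights have an increasing likelihood ratio in $q$. So it suffices to show that $\Lambda'/G'$ increases. With $\tau=2t$,

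$$\frac{2\Lambda'}{G'}=\frac{2+\cosh\tau}{3}+\frac{\tau}{\sinh\tau}.$$

Its derivative has the sign of $\frac13\sinh^3\tau-\tau\cosh\tau+\sinh\tau$. This expression vanishes at zero and has derivative $\sinh\tau\,(\sinh\tau\cosh\tau-\tau)\ge0$.

*Step 2: reduction to one dimension.* For $\xi\in(0,1)$, let $S(z,\xi)$ be the $\xi$-quantile of $s$ evaluated at $w=ze+w_\perp$. It is positive by the rank condition. It is nondecreasing in $z\ge0$ by (1), and $1$-Lipschitz in $z$ because $\|C\|\le1$.

If $\xi$ is uniform and independent of $Y$, then $(Y,S(Y,\xi))$ has the law of $(Y,s)$. Fix $\xi$ and put $U(z)=\sqrt q\,z/S(z,\xi)$. By Step 1 and Jensen's inequality over $\xi$, it suffices to prove

$$\int_0^\infty F(U)\frac{U^2}{z^2}\rho(z)\,dz\ge\Phi\big(\mathbb EG(U(Y))\big),\tag{8}$$

where $\rho(z)=\sqrt{2/\pi}\,e^{-z^2/2}$ is the density of $Y$.

*Step 3: level sets.* The function $U$ is locally Lipschitz, $U(0)=0$, and $U'\le U/z$ almost everywhere. Define

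$$\bar U(z)=\max_{[0,z]}U,\qquad a(t)=\inf\{z:U(z)\ge t\}\in(0,\infty],\qquad p(t)=\mathbb P(Y>a(t)).$$

When $a(t)$ is finite, $a(t)/t=S(a(t),\xi)/\sqrt q$. Hence $a(t)/t$ is nondecreasing.

At almost every point where $\bar U'>0$, we have $\bar U=U$, $\bar U'\le U/z$ and $a(\bar U(z))=z$. So the left side of (8) is at least

$$\int_0^\infty F(\bar U)\frac{\bar U}{z}\rho(z)\,\bar U'\,dz=\int_0^\infty tF(t)\,\Psi(p(t))\,dt.\tag{9}$$

Here $\Psi$ is defined by $\Psi(\mathbb P(Y>z))=\rho(z)/z$ and $\Psi(0)=0$. Its derivative at $\mathbb P(Y>z)$ is $1+z^{-2}$, so $\Psi$ is convex.

Choose $\bar y$ with $V(\bar y)=\mathbb EG(\bar U(Y))=\int_0^\infty G'p$, and let $p_0(t)=\mathbb P(Y>t/\sqrt{\bar y})$. Then $\int G'(p-p_0)=0$. Since $a(t)/t$ is nondecreasing, $p-p_0$ changes sign at most once, from $+$ to $-$.

We have $\int tF\,\Psi(p_0)=I(\bar y)$ and $F/G'=1/\sinh2t$. The tangent inequality for $\Psi$ at $p_0$ therefore bounds (9) below by

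$$I(\bar y)+\int_0^\infty\frac{t+\bar y/t}{\sinh2t}\,G'(t)\,\big(p(t)-p_0(t)\big)\,dt .$$

The integral converges at zero because $p-p_0=O(t)$. Its first factor is decreasing, so the sign pattern of $p-p_0$ makes the integral nonnegative. Finally, $I(\bar y)=\Phi(\mathbb EG(\bar U(Y)))\ge\Phi(\mathbb EG(U(Y)))$. This proves (8). ∎

**Proof of Proposition 4.3.** We first show that $\log I-V/V(1)$ is increasing. By Cauchy–Schwarz,

$$qV'(q)=\int_0^\infty tT(1-T^2)\sqrt{\tfrac2{\pi q}}\,e^{-t^2/(2q)}dt\le\Big(\frac1\pi\int_0^\infty tT^2(1-T^2)^2dt\Big)^{1/2}.$$

Integration by parts evaluates the last integral as

$$\int_0^\infty\Big(\frac{1-T^3}3-\frac{1-T^5}5\Big)dt=\frac{2\log2}{15}+\frac1{60}.$$

So $qV'(q)<0.187$. On the other hand, $\cosh t\ge1+t^2/2$ gives

$$V(1)\ge1-\mathbb E(1+Z^2/2)^{-2}=\tfrac{\sqrt\pi}{2}\,e\operatorname{erfc}(1)>0.378 .$$

Thus $qV'(q)/V(1)<\frac12\le qI'(q)/I(q)$, which proves the monotonicity.

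Let $g(x)=\mathbb E_wG(u)$. We claim that

$$\log\chi(x)\ge\log m(q)+\frac{g(x)-V(q)}{V(1)}.\tag{10}$$

If $g(x)\le V(q)$, this follows from Proposition 3.2(a). Otherwise $q>0$ and $g(x)=V(y)$ for some $y>q$. Proposition 4.2 and the monotonicity give

$$\log(q\chi)\ge\log I(y)\ge\log I(q)+\frac{V(y)-V(q)}{V(1)},$$

which is (10).

Now average (10) over $x$. The function $m$ is log-convex, and $V$ is concave because $G'(t)/t$ decreases. Since $\mathbb E_xg\ge v$,

$$\log\bar\chi\ge\log m(1)+\frac v{V(1)}-1\ge\log\frac{m(1)\,v}{V(1)}=\log(rv).\qquad∎$$

**Proof of Proposition 4.4.** Let $v_*=\mathrm{Var}[\phi(Z)]$ and $T_l=\|B_l\|_F^2/d$, so that $R_b/R_f=\mathbb E_xT_L$. All limits are in probability as $d\to\infty$. We prove two statements by induction on $l$.

(i) For the centered and rescaled $x^{(l)}$, $\operatorname{tr}C^2\to0$ and $\mathbb E_x|q-1|\to0$.

(ii) $\mathbb E_xT_l^2$ is bounded in probability, and $\mathbb E_xT_l\le r^l+o(1)$.

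Both hold for $l=0$. Assume them for $l$ and condition on the first $l$ layers.

We have $\mathbb E_w(s^2-1)^2=2\operatorname{tr}C^2\to0$. Also $\mathbb E_we^{-ts^2}\le(1+2t\lambda_1)^{-1/(2\lambda_1)}$ with $\lambda_1\to0$, so each negative moment of $s$ is eventually bounded. Writing $x=\sqrt q\,e$,

$$\|u-w\cdot e\|_{L^2(x,w)}\le\|s-1\|_{L^2}+\|\sqrt q-1\|_{L^2}\to0.\tag{11}$$

*Forward pass.* Let $y=d^{-1/2}\big(\phi(w_j\cdot e)-\mathbb E\phi(Z)\big)_{j\le d}$. By (11), $y$ differs by $o(1)$ in $L^2$ from a constant shift of $d^{-1/2}x^{(l+1)}$. The law of large numbers gives $|y|^2\to v_*$ in $L^2$.

For two independent inputs, $\mathbb E(x\cdot x')^2=\operatorname{tr}C^2$, so (i) gives $e\cdot e'\to0$. Given the inputs, $y\cdot y'$ has variance $O(1/d)$ and mean at most $K|e\cdot e'|$ in absolute value. Hence

$$\|\mathbb E_xyy^\top\|_F^2=\mathbb E_{x,x'}(y\cdot y')^2\to0,$$

and so $\mathbb E_xy\to0$. These two limits and $\mathbb E_x\big||y|^2-v_*\big|\to0$ survive an $o(1)$ perturbation in $L^2$. This proves $\hat v_{l+1}\to v_*$ and (i) for $l+1$.

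*Backward pass.* By (6),

$$\hat v_{l+1}T_{l+1}=\frac1d\sum_j\tau_j,\qquad\tau_j=\frac{\phi'(u_j)^2}{s_j^2}\,\frac{|B_l^\top w_j|^2}{d}.$$

The last factor is $T_l$ times a convex combination of terms $(w_j\cdot f)^2$ with $|f|=1$. Hence $\mathbb E_w\tau_j^2=O(T_l^2)$. It follows that $\mathbb E_xT_{l+1}^2$ is bounded in probability, and that $\frac1d\sum_j\mathbb E_x\tau_j$ is within $o(1)$ of its conditional mean.

In that mean we may replace $\phi'^2$ by $F$, by symmetry. By (11) and the moment bounds on $s$, we have $F(u)s^{-2}-F(w\cdot e)\to0$ in $L^2(x,w)$. Since $F$ decreases in $|t|$,

$$\mathbb E_w\big[F(w\cdot e)(w\cdot f)^2\big]=m(1)+(e\cdot f)^2\,\mathbb E\big[F(Z)(Z^2-1)\big]\le m(1).$$

Cauchy–Schwarz and the bound on $\mathbb E_xT_l^2$ now give $\mathbb E_x\mathbb E_w\tau_j\le m(1)\,\mathbb E_xT_l+o(1)$. Dividing by $\hat v_{l+1}\to v_*$ proves (ii) for $l+1$. ∎
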